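# Actuation Delay Limits in Pinning Control of Uncertain Lipschitz Networks: A Sharp Dimension-Free Threshold and Event-Triggered Impulsive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much actuation delay pinning control can tolerate in an undirected network with identity inner coupling. The node dynamics are unknown, time-varying, possibly nonidentical, and $L$-Lipschitz. For each network, pinning set and delay $\tau$, we give a variational threshold $L^*(\tau)$. If $L<L^*(\tau)$, a centralized event-triggered impulsive controller with a positive dwell time gives global exponential stability in every node dimension. If $L>L^*(\tau)$, no deterministic causal controller prevents divergence once the node dimension is large. When the smallest eigenvalue $\lambda$ of the grounded Laplacian exceeds $L$, the dimension-free delay margin lies between $\arctan(3\lambda/L)/L$ and $\pi/(2L)$, and a fully local law tolerates every $\tau<(1/L-1/\lambda)/5$. In no node dimension can $L\tau>1.763$ be tolerated.

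## 1. Introduction

Pinning control stabilizes a network by acting on some of its nodes and leaving the others to the coupling. Its standard criteria involve the smallest eigenvalue $\lambda$ of the grounded Laplacian, which is the Laplacian with the pinned rows and columns deleted [1]. With strong coupling, one pinned node is enough [2]. The inputs may also be impulses, released only when a node-wise triggering condition is met [3].

In a networked implementation, an impulse is executed some time $\tau$ after it is requested. Zhang and Braverman [4] studied this actuation delay for a single nonlinear system. Lu and Atay [5] estimated the admissible pinning delay of a fixed proportional law in a network of integrators. Recently, Astri, Saleem and Zhang [6] gave a delay bound for event-triggered pinning impulses in Lipschitz networks. Their bound tends to zero as the coupling strength or the number of pinned nodes grows, and they caution that it is not an estimate of the largest admissible delay. This leaves open what the largest delay is, how it depends on the topology, and whether event-triggered impulses lose anything against other controllers.

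This paper addresses these questions for undirected networks with identity inner coupling, when the controller knows only a Lipschitz constant $L$ of the time-varying node dynamics.

1. **A sharp threshold (Theorem 1).** Every network and pinning set has a threshold $L^*(\tau)$. Below it, event-triggered impulses computed from the full state stabilize the network in every node dimension. Above it, every deterministic causal controller, including nonlinear and adaptive ones, fails against possibly nonidentical nodes of large dimension.

2. **Universal bounds (Theorem 2).** If $\lambda>L$, every delay with $L\tau<\arctan(3\lambda/L)$ can be tolerated. On any network, identical nodes of dimension $n$ defeat every controller when $L\tau>\theta_n$. Here $\theta_1<1.763$, $\theta_2<1.650$, $\theta_3<1.603$, and $\theta_n\to\pi/2$.

3. **Limited information (Theorem 3).** An explicit law in which each pinned node reads only its own state works whenever $5\tau+1/\lambda<1/L$. For any $L\tau<\pi/2$, measuring only the pinned nodes suffices if $\lambda$ is large enough.

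The main new ingredient is the impossibility argument. It turns a test function for $L^*(\tau)$ into destabilizing linear node dynamics, by adding time-shifted copies of the function with signs chosen against the inputs already in transit. Related results on the limits of feedback are compared with ours after the model is introduced.

Section 2 formulates the problem. Section 3 contains the results and proofs. Section 4 evaluates the bounds for a network of Chua circuits, and Section 5 concludes.

*Notation.* We write $\mathbb R^+=[0,\infty)$, and $\mathbf 1$ is the vector of ones. States and signals carry the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. Matrices acting on them carry the spectral norm. For a matrix-valued signal $z$, $z_i$ is its $i$th row written as a column. The norm of $\mathcal L^2(\mathbb R^+)$ is $\|\cdot\|_2$, the Sobolev space on $\mathbb R^+$ is $H^1$, and
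$$\|z\|_{\beta,t}^2=\int_0^te^{2\beta r}\|z(r)\|^2dr .$$
A hat denotes the Laplace transform, $\preceq$ is the semidefinite order, and $a_+=\max\{a,0\}$. The constant $C$ may change from line to line.

## 2. Preliminaries

Consider the network
$$\dot x_i=f_i(t,x_i)+c\sum_{j=1}^Na_{ij}x_j+u_i,\qquad x_i\in\mathbb R^n,$$
in which nodes $1,\dots,l$ are pinned and $u_i=0$ for $i>l$. Here $c>0$, and $A=(a_{ij})$ is symmetric with nonnegative off-diagonal entries and zero row sums. Fix $L>0$ and $\tau>0$.

**Assumption 1.** Each $f_i$ is measurable in $t$, satisfies $f_i(t,0)=0$, and obeys $\|f_i(t,x)-f_i(t,y)\|\le L\|x-y\|$.

Let $G=-cA\succeq0$, and let $B$ consist of the first $l$ columns of $I_N$. Collect the $x_i$ and the $f_i(t,x_i)$ as the rows of $N\times n$ matrices $x$ and $F(t,x)$. To cover both impulses and ordinary inputs, let $u$ be a locally finite $\mathbb R^{l\times n}$-valued measure. The left-continuous state then satisfies
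$$x(t)=x_0+\int_0^t\big(F(r,x(r))-Gx(r)\big)dr+Bu([0,t)).\tag{1}$$

A *controller with delay $\tau$* is any deterministic rule such that $u$ vanishes on $[0,\tau)$ and, for every $t\ge0$, the restriction of $u$ to $[0,t+\tau)$ depends only on $x|_{[0,t]}$. The rule may use $G,l,L,\tau,n$, but not the functions $f_i$. Closed-loop solutions are constructed uniquely in steps of length $\tau$.

A controller *stabilizes* the network if there are $C,\beta>0$ such that
$$\|x(t)\|\le Ce^{-\beta t}\|x_0\|$$
for all $x_0$ and all node dynamics satisfying Assumption 1. It is *defeated* if there are an initial state, a number $\eta>0$ and linear dynamics $f_i(t,x)=M_i(t)x$ with $\|M_i(t)\|\le L$ such that
$$\limsup_{t\to\infty}e^{-\eta t}\|x(t)\|>0 .$$

All the stabilizing controllers below use the following mechanism. Pinned node $i$ integrates a command $v_i$ and releases the accumulated value as an impulse. Given $\alpha,h>0$, set $t_0^{(i)}=0$ and
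$$
\begin{aligned}
e_i(t)&=\int_{t_k^{(i)}}^tv_i(r)\,dr,\qquad t\in(t_k^{(i)},t_{k+1}^{(i)}],\\
t_{k+1}^{(i)}&=\inf\{t\ge t_k^{(i)}+h:\ \|e_i(t)\|>\alpha\|x_i(t)\|\},\\
\Delta x_i(t_{k+1}^{(i)}+\tau)&=e_i(t_{k+1}^{(i)}).
\end{aligned}\tag{2}
$$
Here $\Delta x_i(t)=x_i(t^+)-x_i(t)$, $e(0)=0$, and all signals vanish for negative times. Events at a node are at least $h$ apart, so Zeno behavior cannot occur. The command is a causal linear function of
$$y(t)=x(t)+Be(t-\tau).$$
Node $i$ can compute $y_i$ from its own data.

Integrate-and-fire impulses are familiar from neuromorphic control; see, e.g., [7]. Unlike the scheme of [6], mechanism (2) has memory and allows several impulses of one node to be in transit at once.

**Remark 1.** Limits valid for all feedback laws were obtained by Xie and Guo [8] in discrete time, and were studied for networks by Li and Shi [9]. The survey [10] includes bounds on the sampling period for scalar systems. These results do not concern delayed actuation at a subset of nodes.

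For uncertainty described by integral quadratic constraints, scaled small-gain tests are exact [11], and nonlinear state feedback does no better than linear feedback [12]. Assumption 1 allows only memoryless uncertainty, for which nonlinear feedback can in general do better [13]. Kharitenko and Scherer [14] made a multiplier test for a *fixed* loop exact by raising the dimension. We use that idea, and a separation argument of the kind in [11], against *all* controllers.

The number $2\tau/\pi$ is the norm of integration on $\mathcal L^2(0,\tau)$, and norms of this kind are classical in $H^\infty$ control with delay [15]. The sufficiency of $L\tau<\pi/2$ for one isolated node with a non-impulsive input is in essence part of that theory.

## 3. Main Results

For $p\in H^1(\mathbb R^+;\mathbb R^N)$, let $Rp=Gp-\dot p$. Define
$$\mathcal P_\tau=\{p\in H^1(\mathbb R^+;\mathbb R^N):\ B^Tp(r)=0\text{ for }r\ge\tau\},$$
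$$L^*(\tau)=\sup_D\ \inf_{p\in\mathcal P_\tau\setminus\{0\}}\frac{\|DRp\|_2}{\|Dp\|_2},\tag{3}$$
where $D$ ranges over positive definite diagonal matrices.

Partition $G$ into blocks $G_{11},G_{12},G_{21},G_{22}$, with $G_{11}$ of size $l\times l$. Whenever $\lambda$ appears, it is a positive number with $G_{22}\succeq\lambda I$. If $l=N$, every $\lambda>0$ is allowed. The inequality $\lambda>L$ is the pinning condition of [6] when only the Lipschitz constant is known.

The first lemma reduces the design of impulses to a linear problem.

**Lemma 1.** *Suppose a causal linear law $y\mapsto v$ has the following property. There are $\beta>0$, $g<1/L$, $C$ and a positive definite diagonal $D$ such that, for all $x_0$, all $w\in\mathcal L^2_{\rm loc}$ and all $t$, the solution of*
$$\dot y=-Gy+Bv(\cdot-\tau)+w,\qquad y(0)=x_0,\tag{4}$$
*satisfies*
$$\|D^{-1}y\|_{\beta,t}\le g\|D^{-1}w\|_{\beta,t}+C\|x_0\|,\qquad\|v\|_{\beta,t}\le C(\|w\|_{\beta,t}+\|x_0\|).\tag{5}$$
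*Then (2) stabilizes the network for all sufficiently small $\alpha,h>0$.*

*Proof.* The impulses executed before time $t$ sum to $\int_0^{t-\tau}v\,dr-e(t-\tau)$. Hence $y$ is absolutely continuous and solves (4) with
$$w=F(\cdot,x)+GBe(\cdot-\tau).$$
Within time $h$ after an event, $\|e_i(t)\|\le\int_{t-h}^t\|v_i\|dr$. At all other times, $\|e_i(t)\|\le\alpha\|x_i(t)\|$, by (2) and left continuity. Therefore
$$\|e(t)\|\le\alpha\|x(t)\|+\Big(h\int_{t-h}^t\|v\|^2dr\Big)^{1/2},\tag{6}$$
and so $\|e\|_{\beta,t}\le\alpha\|x\|_{\beta,t}+he^{\beta h}\|v\|_{\beta,t}$.

The second inequality in (5) gives $\|v\|_{\beta,t}\le C(\|x\|_{\beta,t}+\|e\|_{\beta,t}+\|x_0\|)$. For small $h$, it follows that
$$\|e\|_{\beta,t}\le C(\alpha+h)(\|x\|_{\beta,t}+\|x_0\|).$$
Since $D$ is diagonal, $\|D^{-1}F(t,x)\|\le L\|D^{-1}x\|$. The first inequality in (5) now yields
$$\|D^{-1}x\|_{\beta,t}\le\big(gL+C(\alpha+h)\big)\|D^{-1}x\|_{\beta,t}+C\|x_0\| .$$
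For small $\alpha+h$, the weighted norms of $x,e,v,w,y,\dot y$ are thus at most $C\|x_0\|$, uniformly in $t$.

In particular $e^{\beta t}y\in H^1$, so $\|y(t)\|\le Ce^{-\beta t}\|x_0\|$. By (6),
$$\|x(t)\|\le Ce^{-\beta t}\|x_0\|+\alpha\|x(t-\tau)\|.$$
Taking $\alpha e^{\beta\tau}\le1/2$ completes the proof. ∎

Our linear laws act identically on the $n$ columns of $y$, so $\alpha,h,\beta$ and $C$ do not depend on $n$. The next lemma corrects functions that nearly satisfy pointwise linear constraints.

**Lemma 2.** *Let $V'\subseteq V$ be subspaces of $\mathbb R^N$. Let $\mathcal V$ consist of the $\mathcal L^2$ functions with values in $V$ on $[0,\tau)$ and in $V'$ on $[\tau,\infty)$. Suppose $(p^k)$ is bounded in $H^1$ and its $\mathcal L^2$ distance from $\mathcal V$ tends to zero. Then there are smooth $\tilde p^k\in\mathcal V$ of bounded support such that*
$$\|\tilde p^k-p^k\|_2\to0,\qquad\|(R\tilde p^k)_i\|_2\le\|(Rp^k)_i\|_2+o(1)\quad\text{for all }i.$$

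*Proof.* Fix a smooth probability density $\chi$ supported in $(0,1)$, and put
$$J_\varepsilon p(r)=\int_0^1\chi(s)p(r+\varepsilon s)\,ds.$$
This operator contracts each component in $\mathcal L^2$ and commutes with $R$ on $H^1$. It preserves $\mathcal V$ because $V'\subseteq V$. Moreover,
$$\|J_\varepsilon p-p\|_2\le\varepsilon\|\dot p\|_2,\qquad\|(J_\varepsilon p)'\|_2\le C\varepsilon^{-1}\|p\|_2.\tag{7}$$
Choose $q^k\in\mathcal V$ of bounded support and positive $\varepsilon_k\to0$ with $\|q^k-p^k\|_2\le\varepsilon_k^2$. Set $\tilde p^k=J_{\varepsilon_k}q^k$. By (7), both $\tilde p^k-p^k$ and $R\tilde p^k-J_{\varepsilon_k}Rp^k$ are $O(\varepsilon_k)$ in $\mathcal L^2$. ∎

We use Leech's factorization theorem [16], transferred from the disk to the half-plane. For a bounded analytic matrix function $\Phi$ on $\operatorname{Re}s>0$, let $\mathcal T_\Phi$ be the causal operator on $\mathcal L^2(\mathbb R^+)$ with transfer function $\Phi$. Let $\Psi$ be another such function with the same number of rows. The theorem states that $\Phi X=\Psi$ has an analytic solution with $\sup\|X\|\le1$ if and only if $\|\mathcal T_\Psi^*z\|_2\le\|\mathcal T_\Phi^*z\|_2$ for all $z$.

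**Lemma 3.** *If $L<L^*(\tau)$, there are $\beta>0$, a positive definite diagonal $D$, and bounded analytic matrix functions $T,U$ on $\operatorname{Re}s>-\beta$, real for real $s$, such that*
$$(sI+G)T=I+e^{-s\tau}BU,\qquad\sup_{\operatorname{Re}s>-\beta}\|D^{-1}TD\|<1/L.\tag{8}$$

*Proof.* Choose $D$, $L_1>L$ and $\beta>0$ such that $\|DRp\|_2\ge(L_1+2\beta)\|Dp\|_2$ on $\mathcal P_\tau$. We claim that, for some $\kappa>0$,
$$\|D(R-\beta)p\|_2^2+\kappa^2\|B^Tp(\cdot+\tau)\|_2^2\ge L_1^2\|Dp\|_2^2\quad\text{for all }p\in H^1.\tag{9}$$
Otherwise there are $p^k$ with $\|Dp^k\|_2=1$, $\|DRp^k\|_2\le L_1+\beta$ and $\|B^Tp^k(\cdot+\tau)\|_2\to0$. They are bounded in $H^1$. Lemma 2, with $V=\mathbb R^N$ and $V'=\ker B^T$, then contradicts the choice of $D$. Inequality (9) extends to complex $p$ by taking real and imaginary parts.

Let
$$\Phi=\frac1{s+1}\big[\,((s-\beta)I+G)D,\ \ -\kappa e^{-s\tau}B\,\big],\qquad\Psi=\frac{L_1D}{s+1}.$$
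For $z\in\mathcal L^2$, put $p(r)=\int_r^\infty e^{r-t}z(t)dt$. Then $p\in H^1$ and $z=p-\dot p$, so
$$\mathcal T_\Phi^*z=\big(D(R-\beta)p,\ -\kappa B^Tp(\cdot+\tau)\big),\qquad\mathcal T_\Psi^*z=L_1Dp.$$
By (9) and Leech's theorem, $\Phi X=\Psi$ has a contractive analytic solution, with blocks $X_1,X_2$. Averaging $X(s)$ with $\overline{X(\bar s)}$ makes it real for real $s$. The functions
$$T(s)=L_1^{-1}DX_1(s+\beta)D^{-1},\qquad U(s)=L_1^{-1}\kappa e^{-\beta\tau}X_2(s+\beta)D^{-1}$$
satisfy (8). ∎

All our impossibility results follow from the next lemma.

**Lemma 4.** *Let $\delta>0$ and $0\le L_0<L$. Let $p:\mathbb R^+\to\mathbb R^{N\times\nu}$ be Lipschitz, of bounded support, and such that $B^Tp(r)=0$ for $r\ge\tau$. Let $(E_j)_{j\in\mathbb Z}$ be a bounded sequence in $\mathbb R^{\nu\times n}$. Suppose that, for every choice of signs $\sigma_j\in\{-1,1\}$, the function*
$$P(t)=\sum_{j:\ j\delta\le t}\sigma_j\,p(t-j\delta)E_j$$
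*satisfies $P(0)\ne0$ and*
$$\|(RP)_i(t)\|\le L_0\|P_i(t)\|\quad\text{for all }i\text{ and almost all }t\ge0,\tag{10}$$
*where derivatives are taken between grid points. Then every controller with delay $\tau$ is defeated in dimension $n$.*

*Proof.* Let $\eta=L-L_0$. For a given sign sequence, define
$$M_i(t)=\eta I_n+\frac{P_i(t)\,(RP)_i(t)^T}{\|P_i(t)\|^2},\tag{11}$$
with the fraction equal to zero where $P_i=0$ or on the exceptional null set in (10). Then $\|M_i\|\le L$, and $M_i^TP_i=\eta P_i+(RP)_i$ almost everywhere. Since $G$ is symmetric, (1) gives
$$d\big(e^{-\eta t}\langle P,x\rangle\big)=e^{-\eta t}\langle P,B\,du\rangle\tag{12}$$
within each interval $[k\delta,(k+1)\delta)$.

Put $\pi_j(t)=e^{-\eta t}p(t-j\delta)E_j$, and put $\Phi_k=\sum_{j\le k}\sigma_j\pi_j$ on $[k\delta,\infty)$. Define
$$Z_k=\langle\Phi_k(k\delta),x(k\delta)\rangle+\int_{[k\delta,\infty)}\langle\Phi_k,B\,du\rangle .$$
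On $[(k-1)\delta,k\delta)$ we have $\Phi_{k-1}=e^{-\eta t}P$. Integrating (12) over this interval shows that $Z_k=Z_{k-1}+\sigma_kY_k$ for $k\ge1$, where
$$Y_k=\langle\pi_k(k\delta),x(k\delta)\rangle+\int_{[k\delta,k\delta+\tau)}\langle\pi_k,B\,du\rangle .$$
The integral stops at $k\delta+\tau$ because $B^T\pi_k$ vanishes from then on.

Because of the actuation delay, $Y_k$ is determined by $x|_{[0,k\delta]}$, and hence by $x_0$ and the signs $\sigma_j$ with $j<k$. We may therefore choose the signs recursively. Set $\sigma_j=1$ for $j\le0$, take $x_0=P(0)$, and choose $\sigma_k$ with $\sigma_kY_k\ge0$ for $k\ge1$. Since $u$ vanishes on $[0,\tau)$ and $B^T\Phi_0$ vanishes on $[\tau,\infty)$,
$$Z_k\ge Z_0=\|P(0)\|^2>0\quad\text{for all }k\ge0.$$

Let $p$ be supported in $[0,r_0]$. Substitute $B\,du=dx-(F-Gx)dt$ into $Z_k$ and integrate by parts. The boundary term cancels, leaving
$$Z_k=-\int_{k\delta}^{k\delta+r_0}\big(\langle\dot\Phi_k,x\rangle+\langle\Phi_k,F-Gx\rangle\big)dt\le C\int_{k\delta}^{k\delta+r_0}e^{-\eta t}\|x(t)\|\,dt,$$
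with $C$ independent of $k$. Hence $\limsup_{t\to\infty}e^{-\eta t}\|x(t)\|>0$. ∎

We can now prove the main theorem.

**Theorem 1.** *Fix the network, the pinning set and the delay $\tau>0$.*

*(a) If $L<L^*(\tau)$, an event-triggered impulsive controller of the form (2), with a command computed from the states of all nodes, stabilizes the network in every dimension $n$. Its inter-event times are at least a constant $h>0$, independent of $n$, $x_0$ and the $f_i$.*

*(b) If $L>L^*(\tau)$, there is $n_0$ such that, in every dimension $n\ge n_0$, every controller with delay $\tau$ is defeated by possibly nonidentical nodes.*

*Proof.* (a) Take $\beta,D,T,U$ from Lemma 3, and let $y^0(t)=e^{-2\beta t}x_0$. Define the command by
$$\tilde w=\Big(\frac d{dt}+G\Big)(y-y^0)-Bv(\cdot-\tau),\qquad v=\mathcal T_U\tilde w .$$
These equations determine $v$ causally from $y$, in steps of length $\tau$. Along (4), we have $\tilde w=w-(G-2\beta I)y^0$, and (8) gives $y-y^0=\mathcal T_T\tilde w$. Plancherel's theorem and causality yield (5), so Lemma 1 applies.

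(b) Fix $L^*(\tau)<L_1<L_0<L$. We construct the data for Lemma 4 in three steps.

*Step 1: separation.* To each $p\in\mathcal P_\tau$ with $\|p\|_2^2+\|Rp\|_2^2=1$, associate the point $(a,b)\in\mathbb R^{2N}$ given by
$$a_i=\|(Rp)_i\|_2^2,\qquad b_i=\|p_i\|_2^2 .$$
Let $\mathcal C$ be the closed convex hull of these points. It is a compact subset of the standard simplex.

Some point of $\mathcal C$ satisfies $a_i\le L_1^2b_i$ for all $i$. Otherwise, strict separation from the nonpositive orthant gives $\xi\ge0$ with $\xi^T(a-L_1^2b)>0$ on $\mathcal C$. By compactness, we may perturb $\xi$ so that all its entries are positive. Then $D^2=\operatorname{diag}(\xi)$ gives $L^*(\tau)\ge L_1$, a contradiction.

Fix such a point and let $\mathcal I=\{i:b_i>0\}$. Then $a_i=b_i=0$ for $i\notin\mathcal I$, and $\mathcal I$ is nonempty. By Carathéodory's theorem, the point is a limit of convex combinations of $2N$ of the original points. Multiply the corresponding functions by the square roots of their weights and use them as columns. This gives $N\times2N$ matrix functions $p^k$, bounded in $H^1$ and with columns in $\mathcal P_\tau$, such that
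$$\|(Rp^k)_i\|_2^2\to a_i,\qquad\|p_i^k\|_2^2\to b_i .$$

*Step 2: the nodes outside $\mathcal I$.* For $i\notin\mathcal I$, use $(Gp^k)_i=(Rp^k)_i+\dot p^k_i$ and (7) to obtain
$$\|(Gp^k)_i\|_2\le\varepsilon\|G\dot p^k\|_2+\|(Rp^k)_i\|_2+C\varepsilon^{-1}\|p^k_i\|_2 .$$
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $\|(Gp^k)_i\|_2\to0$. Put
$$V=\{z\in\mathbb R^N:\ z_i=(Gz)_i=0\text{ for all }i\notin\mathcal I\},\qquad V'=V\cap\ker B^T.$$
The distance of a vector from the kernel of a matrix is at most a constant times the norm of its image. Lemma 2 therefore applies to each column of $p^k$.

Taking $k$ large, we obtain a smooth $N\times2N$ function $p$ of bounded support, with columns in $\mathcal P_\tau$, such that
$$p_i=(Rp)_i=0\quad(i\notin\mathcal I),\qquad\|(Rp)_i\|_2<L_0\|p_i\|_2\quad(i\in\mathcal I).$$

*Step 3: pointwise inequalities.* If $\varphi$ is continuous on $\mathbb R^+$ with bounded support, then $\delta\sum_{j\ge0}\varphi(r+j\delta)\to\int_0^\infty\varphi$ as $\delta\to0$, uniformly in $r\in[0,\delta]$. Hence, for some $\delta>0$,
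$$\sum_{j\ge0}\|(Rp)_i(r+j\delta)\|^2\le L_0^2\sum_{j\ge0}\|p_i(r+j\delta)\|^2\tag{13}$$
for all $i$ and all $r\in[0,\delta]$, with a positive right side when $i\in\mathcal I$.

Choose $m$ so that $p$ vanishes on $[m\delta,\infty)$, and let $n_0=2Nm$. For $n\ge n_0$, select $m$ disjoint blocks of $2N$ coordinates in $\mathbb R^n$, and let $E_j$ place a row vector in block $j\bmod m$. At any time, the nonzero terms of $P$ occupy different blocks. Thus (13) is exactly (10), whatever the signs, and $P(0)\ne0$. Lemma 4 completes the proof. ∎

Apart from the boundary case $L=L^*(\tau)$, Theorem 1 shows that no controller can offer a better dimension-free guarantee than event-triggered impulses.

The next theorem gives explicit bounds, and its converse covers identical nodes of small dimension. Let $\theta_1=2\ln(1+\sqrt2)$ and, for $m\ge2$,
$$\theta_m=m\sqrt{\phi_m^2+\tfrac14\ln^2\frac{m+1}{m-1}},\qquad\phi_m=\arccos\frac{m\cos(\pi/2m)}{\sqrt{m^2-1}} .$$
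Then $\theta_1\approx1.7627$, $\theta_2\approx1.6499$ and $\theta_3\approx1.6023$. Since $m^2\phi_m^2=\pi^2/4-1+O(m^{-2})$, we have $\theta_m=\pi/2+O(m^{-2})$.

**Theorem 2.** *(a) For every network and pinning set, $L^*(\tau)\le\pi/(2\tau)$. If $L\tau>\theta_m$, then in every dimension $n\ge m$, every controller with delay $\tau$ is defeated by identical nodes $f(t,x)=M(t)x$ with $M$ smooth.*

*(b) If $\lambda>L$ and $L\tau<\arctan(3\lambda/L)$, then $L<L^*(\tau)$. In particular, $L^*(\tau)=\pi/(2\tau)$ when all nodes are pinned.*

*Proof.* (a) Take $p(r)=\cos(\pi r/2\tau)\mathbf 1$ on $[0,\tau]$ and $p=0$ afterwards. The quotient in (3) equals $\pi/(2\tau)$ for every $D$.

For the second assertion, we apply Lemma 4 to a function $p$ all of whose rows equal one scalar function $\varphi$. Then $GP=0$, and the matrices (11) do not depend on $i$. It suffices to treat $n=m$, since the $E_j$ can be padded with zeros.

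Choose $\varepsilon>0$ with $L_0=(1+\varepsilon)\theta_m/\tau<L$. Given $\delta$, let $\psi:[0,\delta]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $\delta$, with $0\le\dot\psi\le(1+\varepsilon)/\delta$. In both cases below, $\varphi=0$ on $[\tau,\infty)$.

Suppose $m=1$. Take $\delta=\tau/2$, $E_j=1$ and $a=\ln(1+\sqrt2)$. For $r\in[0,\delta]$, set
$$\varphi(r)=\cosh\big(a-a\psi(r)\big),\qquad\varphi(\delta+r)=\sinh\big(a-a\psi(r)\big).$$
This function is continuous because $\sinh a=1$. On each grid interval, $P_i=\pm\exp(\pm(a-a\psi))$. Hence $P(0)\ne0$ and $|\dot P_i|\le L_0|P_i|$.

Suppose $m\ge2$. Take $\delta=\tau/m$, and let $E_j$ be the coordinate row vector of index $j\bmod m$. Define $a,b\in\mathbb R^m$ by
$$a_j=\cos\frac{j\pi}{2m},\qquad b_j=\cos\frac{(j+1)\pi}{2m},\qquad0\le j<m .$$
Then
$$\|a\|^2=\frac{m+1}2,\qquad\|b\|^2=\frac{m-1}2,\qquad a^Tb=\frac m2\cos\frac\pi{2m},$$
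so the angle between $a$ and $b$ is $\phi_m$. Identify their plane with $\mathbb C$, and join them by the spiral $\zeta(r)=a\exp(\psi(r)\log(b/a))$. It satisfies
$$\|\dot\zeta\|=\dot\psi\,\frac{\theta_m}m\|\zeta\|\le L_0\|\zeta\| .$$
Set $\varphi(j\delta+r)=\zeta_j(r)$. This function is continuous because $b_j=a_{j+1}$ for $j<m-1$ and $b_{m-1}=0$. On each grid interval, $P_i$ is a signed permutation of $\zeta$, so $P(0)\ne0$ and (10) holds.

In both cases, $P_i$ never vanishes and $\dot P_i=0$ on either side of each grid point. The matrix (11) is therefore smooth.

(b) The hypotheses remain true when $L$ is increased slightly. It is thus enough to show that they imply $\|Rp\|_2\ge L\|p\|_2$ on $\mathcal P_\tau$. For $r\ge\tau$, we have $p(r)^T(G-\lambda I)p(r)\ge0$. Expanding $p$ in an orthonormal eigenbasis of $G$, it suffices to prove
$$\int_0^\infty\big[(\mu\varphi-\dot\varphi)^2-L^2\varphi^2\big]dr-2\lambda(\mu-\lambda)\int_\tau^\infty\varphi^2dr-2(\mu-\lambda)\varphi(\tau)^2\ge0\tag{14}$$
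for every $\mu\ge0$ and every scalar $\varphi\in H^1$.

First consider $[\tau,\infty)$. We have
$$\int_\tau^\infty(\mu\varphi-\dot\varphi)^2dr=\int_\tau^\infty(\dot\varphi^2+\mu^2\varphi^2)dr+\mu\varphi(\tau)^2 .$$
Also $\mu^2-L^2-2\lambda(\mu-\lambda)\ge(\mu-\lambda)^2$, and
$$\int_\tau^\infty\big(\dot\varphi^2+(\mu-\lambda)^2\varphi^2\big)dr\ge|\mu-\lambda|\,\varphi(\tau)^2 .$$
The integrals over $[\tau,\infty)$ and the last term of (14) therefore contribute at least
$$\big(\lambda+2(\lambda-\mu)_+\big)\varphi(\tau)^2.\tag{15}$$

On $[0,\tau]$, let $q_\mu$ solve $\dot q=q^2-2\mu q+L^2$ with $q(0)=0$. It exists because $0\le q_\mu(r)\le L\tan(Lr)$. With $\xi=\mu\varphi-\dot\varphi$,
$$\frac d{dr}(q_\mu\varphi^2)=(q_\mu\varphi-\xi)^2-\xi^2+L^2\varphi^2 .$$
Hence $[0,\tau]$ contributes at least $-q_\mu(\tau)\varphi(\tau)^2$ to (14).

It remains to compare $q_\mu(\tau)$ with the coefficient in (15). For $\mu\ge\lambda$, we have $\dot q<0$ at $q=L$, so $q_\mu(\tau)\le L<\lambda$. For $\mu=0$, we have $q_0(\tau)=L\tan(L\tau)\le3\lambda$. Finally, $q_\mu$ is the increasing limit of the iterates, starting from zero, of
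$$q\mapsto\int_0^re^{-2\mu(r-s)}\big(L^2+q(s)^2\big)ds .$$
Products and integrals preserve the property of being nonnegative, nonincreasing and convex in $\mu$. Thus $q_\mu(\tau)$ is convex in $\mu$, and $q_\mu(\tau)\le3\lambda-2\mu$ on $[0,\lambda]$. This proves (14).

If $l=N$, let $\lambda\to\infty$ and use (a). ∎

Define the *dimension-free delay margin* $\tau^*$ as the supremum of the delays for which a stabilizing controller exists in every dimension. Theorems 1 and 2 show that every network with $\lambda>L$ satisfies
$$1.249<\arctan\frac{3\lambda}L\le L\tau^*\le\frac\pi2 .$$
This holds whether or not the nodes are required to be identical. It also bears on the proposal in [6] to choose the feasible pinning set with the largest admissible delay. Once $\lambda>L$, pinning every remaining node increases $\tau^*$ by less than 26%.

The controller of Theorem 1 reads every node. We now restrict its information. Define
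$$\rho=\frac1{5\tau+1/\lambda},\qquad d=\rho\big(\mathbf 1-G_{12}(\rho I+G_{22})^{-1}\mathbf 1\big),\qquad K=B\operatorname{diag}(d)B^T,$$
and let $\gamma=(\lambda+\rho)/(\lambda-\rho)$. The gains $d_i$ are the row sums of the Kron reduction [17] of $\rho I+G$ onto the pinned nodes.

**Lemma 5.** *$K\preceq\rho I+G$ and $G+\gamma K\succeq\rho I$.*

*Proof.* For $s>-\lambda$, the Schur complement of $sI+G$ on the pinned nodes is
$$S(s)=sI+G_{11}-G_{12}(sI+G_{22})^{-1}G_{21}=S(0)+sQ(s),$$
where $Q(s)=I+G_{12}G_{22}^{-1}(sI+G_{22})^{-1}G_{21}$. From $G\succeq0$ and $G\mathbf 1=0$, we get $S(0)\succeq0$, $S(0)\mathbf 1=0$ and $S(\rho)\mathbf 1=\rho Q(\rho)\mathbf 1=d$.

The inverses of the M-matrices $G_{22}$ and $\rho I+G_{22}$ are entrywise nonnegative. Hence $S(\rho)-\operatorname{diag}(d)$ has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite. This gives the first inequality.

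The matrix $\rho Q(\rho)$ is symmetric and entrywise nonnegative with row sums $d$, so $\rho Q(\rho)\preceq\operatorname{diag}(d)$. Also $Q(-\rho)\preceq\gamma Q(\rho)$, since $\gamma\ge1$ and $(\mu+\rho)/(\mu-\rho)\le\gamma$ for $\mu\ge\lambda$. Therefore $S(-\rho)+\gamma\operatorname{diag}(d)\succeq S(0)\succeq0$, which gives the second inequality. ∎

**Theorem 3.** *(a) If $5\tau+1/\lambda<1/L$, then mechanism (2) with the local commands*
$$v_i(t)=e^{-5\rho\tau/2}\big(v_i(t-\tau)-2d_iy_i(t)\big),\qquad i=1,\dots,l,\tag{16}$$
*stabilizes the network in every dimension, for all sufficiently small $\alpha,h>0$.*

*(b) If $L\tau<\pi/2$, there is $\lambda_0$, depending only on $L$ and $\tau$, with the following property. Every network with $\lambda\ge\lambda_0$ is stabilized in every dimension by a controller of the form (2) whose command is computed jointly from the pinned states alone.*

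*Proof.* (a) The hypothesis says that $\rho>L$. Put $b=5\rho/2$ and $\Theta(s)=\coth((s+b)\tau/2)$. Equations (4) and (16) give
$$\hat y=\mathcal D(s)^{-1}(\hat w+x_0),\qquad\mathcal D(s)=sI+G+(\Theta(s)-1)K .$$
For a unit vector $\xi\in\mathbb C^N$, let $\mu=\xi^*G\xi\ge0$ and $\kappa=\xi^*K\xi\ge0$. Then
$$z:=\xi^*\mathcal D(s)\xi=s+\mu-\kappa+\kappa\Theta(s),$$
and Lemma 5 gives $\mu-\kappa\ge-\rho$ and $\mu+\gamma\kappa\ge\rho$. For $s=a+\mathrm i\omega$ with $a\ge0$,
$$\Theta(s)=\frac{\sinh((a+b)\tau)-\mathrm i\sin\omega\tau}{\cosh((a+b)\tau)-\cos\omega\tau}.$$
Let $\eta=\kappa\operatorname{Re}\Theta(s)\ge0$. Since $|\sin\omega\tau|/\sinh((a+b)\tau)\le|\omega|/b$, we obtain
$$\operatorname{Re}z\ge\eta-\rho,\qquad|\operatorname{Im}z|\ge|\omega|\,(1-\eta/b)_+ .\tag{17}$$
If $z=0$, then $\eta\le\rho<b$, and hence $\omega=0$. But then $\Theta(s)>1$ and $(\mu,\kappa)\ne(0,0)$ force $z>0$. Thus $\mathcal D(s)$ is invertible for $\operatorname{Re}s\ge0$.

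Now let $s=\mathrm i\omega$. If $|\omega|\ge b$, then (17) gives
$$\sqrt2\,|z|\ge\operatorname{Re}z+|\operatorname{Im}z|\ge b-\rho=\tfrac32\rho .$$
If $|\omega|\le b$, we use $b\tau<1/2$ and the inequality $\cosh r-\cos r\le r\sinh r$, which follows by comparing power series. They give
$$\operatorname{Re}\Theta(s)\ge\frac{\sinh b\tau}{\cosh b\tau-\cos b\tau}\ge\frac1{b\tau}=\gamma+1,$$
so $\operatorname{Re}z\ge\mu+\gamma\kappa\ge\rho$. In both cases $|z|\ge\rho$, and therefore $\|\mathcal D(\mathrm i\omega)^{-1}\|\le1/\rho$.

On $\operatorname{Re}s\ge-b/2$, the function $\Theta$ and the transfer function of (16) are bounded, and $\mathcal D(s)^{-1}=O(1/|s|)$ at infinity. By the maximum principle and compactness, there is $\beta\in(0,b/2)$ such that $\mathcal D^{-1}$ is analytic on $\operatorname{Re}s\ge-\beta$ with supremum norm less than $1/L$. Plancherel's theorem gives (5) with $D=I$, and Lemma 1 applies.

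(b) By Theorem 2, Lemma 3 applies to one isolated pinned node. It provides scalar functions $T_0,U_0$, depending only on $L$ and $\tau$, with $sT_0=1+e^{-s\tau}U_0$ and $\sup|T_0|<1/L$. Choose $\lambda_0$ so that
$$\sup|T_0|+\frac{\sup|U_0|}{\lambda_0}<\frac1L .$$
Put
$$W(s)=\big[\,I,\ -G_{12}(sI+G_{22})^{-1}\big],\qquad R_g(s)=\operatorname{diag}\big(0,(sI+G_{22})^{-1}\big).$$
Then $W(sI+G)=S(s)B^T$, $WB=I$ and $(sI+G)R_g=I-BW$. Consequently,
$$T:=(sI+G)^{-1}(I+e^{-s\tau}U_0BW)=T_0\,s(sI+G)^{-1}-e^{-s\tau}U_0R_g .$$
For small $\beta>0$, the function $s(sI+G)^{-1}$ is analytic with norm at most one on $\operatorname{Re}s>-\beta$, and $\|R_g\|\le1/(\lambda-\beta)$ there. Hence $\sup\|T\|<1/L$ on this half-plane if $\beta$ is small enough.

Let $y^0(t)=e^{-2\beta t}BB^Tx_0$, and define the command by
$$\hat v=U_0\big(S(s)B^T(\hat y-\hat y^0)-e^{-s\tau}\hat v\big).$$
This law is causal and uses only the pinned nodes. Along (4), it gives $\hat v=U_0W\Omega$ and $\hat y-\hat y^0=T\Omega$, where
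$$\Omega=\hat w+(I-BB^T)x_0-(G-2\beta I)\hat y^0 .$$
The functions $T$, $W(I-BB^T)$ and $\hat y^0$ are bounded and $O(1/|s|)$ on the half-plane. The terms containing $x_0$ therefore have weighted norm at most $C\|x_0\|$. Thus (5) holds with $D=I$, and Lemma 1 applies. ∎

For $\lambda\ge2L$, the local law (16) tolerates every $\tau<1/(10L)$. This is within a fixed factor of the best possible delay, whatever the size, degrees and coupling strength of the network. By part (b), in a connected network one node that reads only its own state can handle any $\tau<\pi/(2L)$, provided $c$ is large enough.

**Remark 2.** Suppose the coupling contains a symmetric positive definite inner matrix $\Gamma$. An orthogonal change of node coordinates replaces $G$, in each column of $x$, by $G$ times an eigenvalue of $\Gamma$. The stabilization results of Theorems 2(b) and 3 use $D=I$, so they apply column by column, with $\lambda$ replaced by $\lambda\,\lambda_{\min}(\Gamma)$. The impossibility statement of Theorem 2(a) is unchanged, because its proof has $GP=0$.

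## 4. Numerical Example

We evaluate the bounds for the eight coupled Chua circuits of [6], where $c=0.05$, $n=3$, and three nodes are pinned. The figures below come from the formulas, not from simulations.

Each unpinned node is joined to all three pinned nodes by edges of weight 30, so $\lambda=4.5$. The node dynamics are piecewise linear, with Jacobians
$$\begin{bmatrix}a&2.4&0\\1&-1&1\\0&-2.7&0\end{bmatrix},\qquad a\in\{-0.48,\ 1.2\}.$$
Both have norm less than $3.81$, so we take $L=3.81$.

| Result | Information used | Delay | Conclusion |
|---|---|---|---|
| Reported in [6] | own state | about $0.0042$ | stability, with thresholds matched to the initial data |
| Theorem 3(a) | own state | $\tau\le0.008$ | global exponential stability |
| Theorems 1(a), 2(b) | all states | $\tau\le0.340$ | global exponential stability |
| Theorem 2(a) | all states | $\tau\ge0.421$ | every controller is defeated |

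The largest delay tolerable on this network for the class of $3.81$-Lipschitz node dynamics thus lies between $0.340$ and $0.421$. The first row was obtained with a simpler controller and a larger Lipschitz estimate. The last row concerns the whole class, and does not restrict a controller designed for the exact Chua equations.

## 5. Conclusion

For undirected networks with identity inner coupling and unknown, time-varying, possibly nonidentical Lipschitz nodes, formula (3) is the sharp dimension-free threshold for stabilization under actuation delay. Event-triggered impulses with a positive dwell time succeed everywhere below it. Under the pinning condition $\lambda>L$, the dimension-free delay margin lies between $1.249/L$ and $\pi/(2L)$. Local controllers keep the order $1/L$ when $\lambda/L$ stays bounded away from one.

We have not decided the boundary case $L=L^*(\tau)$. The exact threshold also remains open in a fixed small dimension, for identical nodes under partial pinning, and for local controllers. Finally, the command in Theorem 1(a) comes from a factorization theorem and may be infinite-dimensional, and the dwell time $h$ depends on the network. Low-order realizations and the best trade-off between delay and event rate are natural next problems.
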